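# Gaps in the equivalence between ℓ₀-regularized and k-sparsity constrained least squares under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova proved that least squares regularized with the ℓ₀-norm and least squares constrained by k-sparsity have the same global minimizers on a set J of sparsity levels. In general her theorem guarantees only that J contains the two extreme levels. We show that noise in the data limits the gaps of J. To each matrix of full row rank M we attach an integer h, its depth. For an arbitrary signal s observed in white Gaussian noise of variance σ², all gaps of J are smaller than $20h\sqrt{(M+\|s\|^2/\sigma^2)\log(hM/\delta)}$ with probability at least 1−δ, for δ ≤ 1/3. The bound involves neither the number of columns nor the conditioning. It is informative for matrices of small depth, such as the change-point matrix and tight frames with atoms of bounded length, where h = O(log M). In an explicit range of depths and signal-to-noise ratios it is optimal, in the worst case, up to a factor O(log² M). We also treat denoising with the penalty ‖Du‖₀.

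**Keywords:** ℓ₀-regularization; k-sparsity constraint; partial equivalence; regularization path; tree-depth; Gaussian noise.

## 1 Introduction

Let $A\in\mathbb R^{M\times N}$ and $d\in\mathbb R^M$, and let $\|u\|_0$ count the nonzero entries of $u$. A sparse approximation of $d$ is commonly defined by one of two problems:

$$(\mathcal C_k)\qquad \min_u\ \|Au-d\|^2\quad\text{subject to}\quad \|u\|_0\le k,$$

$$(\mathcal R_\beta)\qquad \min_u\ \mathcal F_\beta(u):=\|Au-d\|^2+\beta\|u\|_0,\qquad \beta>0.$$

We write $c_k$, $r_\beta$ for their optimal values and $\widehat C_k$, $\widehat R_\beta$ for their sets of global minimizers. Let $L$ be the least $k$ with $c_k=0$. The *effective levels* form the set

$$J:=\{k\le L \mid \widehat C_k=\widehat R_\beta\ \text{for some }\beta>0\}=\{J_0<J_1<\cdots\}.$$

The main theorem of [12] says that the sets $\widehat C_k$, $k\in J$, are the optimal sets of $(\mathcal R_\beta)$ for all but finitely many β. It gives $0,L\in J$, but it does not exclude $J=\{0,L\}$.

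*Our aim is to bound the largest gap*

$$\Gamma:=\max_i\,(J_{i+1}-J_i).$$

The case Γ = 1 is the quasi-complete equivalence of [12], and Γ = L means that the equivalence is trivial. We work under the following assumption.

**H1.** *$\operatorname{rank}A=M\le N$ with $M\ge2$, and $d=s+\sigma g$, where $s\in\mathbb R^M$ is arbitrary and fixed, $\sigma>0$ and $g\sim\mathcal N(0,I_M)$.*

### 1.1 A brief tour of related work

The partial equivalence is described in [12]; see also Soussen, Idier, Duan and Brie [13]. Zhang and Li [14] treat the error-constrained problem and more general penalties. Algorithms that follow the regularized path appear in [13, 7, 6]. These works describe J through the values $c_k$, or compute it. The concluding section of [12] asks for statistical information on classes of matrices and data, and for extensions to ‖Du‖₀. We know of no earlier nontrivial bound on Γ for the classes treated here.

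Askari, d'Aspremont and El Ghaoui [2] bound duality gaps of sparse programs with low-rank data. Mądry, Mitrović and Schmidt [9] use a random perturbation to make a Lagrangian relaxation reach a prescribed sparsity, for the projection onto separated supports.

The idea that disorder suppresses jumps when boundary effects are small is due to Imry and Ma [8]. It was proved for lattice spin systems by Aizenman and Wehr [1] and quantified by Dario, Harel and Peled [3]. It guides both our upper bound and our examples, although we use none of these theorems. Our notion of depth is a Euclidean version of tree-depth [11] and of matroid contraction-depth [5].

### 1.2 Main contributions

Let H1 hold and put $\theta:=M+\|s\|^2/\sigma^2$.

- If $A$ has depth at most $h\le M$, then $\Gamma=O(h\sqrt{\theta\log M})$ with probability at least 1−1/M (Theorem 2). This covers all β > 0 at once.
- The depth is O(log M) for square matrices whose inverse has bounded bandwidth, and for tight frames with atoms of bounded length (Proposition 1). If also $\|s\|^2=O(M\sigma^2)$, the bound Γ ≤ M of [12] becomes $O(\sqrt M\log^{3/2}M)$.
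- Similar bounds hold for well-conditioned square banded matrices and for denoising with ‖Du‖₀ (Corollaries 1 and 2).
- For local dictionaries with atoms of fixed length, and signals with entries O(σ), the gaps that occur at $\beta\ge\varepsilon\sigma^2$ are O(log M) with high probability (Theorem 3).
- Theorem 2 is optimal up to O(log² M) over matrices of depth at most $h$ and signals with $\|s\|^2\le\rho M\sigma^2$, provided $h\ge200\log M$, $\rho\ge2\log^3M$ and $h^2\rho\le M\log^2M$. With depth $O(\sqrt M\log M)$ and $\rho=\log^3M$, the equivalence can be trivial (Theorem 4).

### 1.3 Paper overview

Section 2 introduces the depth. Section 3 contains the probabilistic estimates, and Section 4 derives the equivalence results. Sharpness is the subject of Section 5, and Section 6 lists open questions. The longer proofs are in the appendices.

### 1.4 Notation

Norms are Euclidean or spectral unless indicated, and log is the natural logarithm. The symbol ⊕ denotes an orthogonal sum, $\sharp S$ is the cardinality of $S$, and $e_i$ is a canonical vector. Columns are also called *atoms*. The *extent* of an atom is the shortest interval of rows containing its support.

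The graph of a symmetric matrix $G$ joins $i\ne j$ when $G_{ij}\ne0$. Its *tree-depth* $\operatorname{td}(G)$ is 0 if there is no vertex. It is the maximum over the components if the graph is disconnected. Otherwise it is one plus the least tree-depth obtainable by deleting a vertex.

## 2 The depth of a dictionary

### 2.1 Preliminaries

**Theorem 1** ([12], Theorems 6–8 and Corollary 2). *Let $\operatorname{rank}A=M$ and $d\ne0$. Then $0,L\in J$, and there are critical values $+\infty=\beta_{J_{-1}}>\beta_{J_0}>\beta_{J_1}>\cdots>\beta_L=0$ such that*

$$\widehat R_\beta=\widehat C_{J_i}\quad\text{and}\quad r_\beta=c_{J_i}+\beta J_i\qquad\text{for }\ \beta_{J_i}<\beta<\beta_{J_{i-1}}.$$

*For $J_i<L$ and $\beta=\beta_{J_i}$, the set $\widehat R_\beta$ contains $\widehat C_{J_i}\cup\widehat C_{J_{i+1}}$.*

The statement in [12] assumes M < N. The case M = N follows by appending a zero column.

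Thus Γ is the largest drop in slope of the concave function $\beta\mapsto r_\beta$. Under H1 we have L = M almost surely.

### 2.2 Definition and examples

A *dictionary* on a Euclidean space $V$ is a finite family spanning $V$. Its *contraction* by a nonzero atom $a$ consists of the projections of all atoms onto $a^\perp$. It *splits* if $V=V_1\oplus V_2$ and each atom lies in $V_1$ or in $V_2$.

**Definition 1.** The dictionaries of *depth at most* $h$, for integers $h\ge0$, are generated by three rules.

1. A dictionary on {0} has depth at most $h$.
2. A dictionary that splits into two parts of depth at most $h$ has depth at most $h$.
3. A dictionary with a contraction of depth at most $h-1$ has depth at most $h$.

We denote by $\operatorname{dp}(A)$ the least such $h$ for the columns of $A$.

**Definition 2.** The matrix $A$ is *$q$-local* if every extent has at most $q$ rows, and every $e_i$ is a combination of atoms supported in $[i-q,i+q]$.

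Suppose that all extents have at most $q$ rows. Then the second condition holds if $A$ contains the identity. It also holds if $A$ is a tight frame, since $e_i$ is then a multiple of $AA^Te_i$.

**Proposition 1.** *Let $\operatorname{rank}A=M$.*

(a) $\operatorname{dp}(A)\le M$.

(b) *If $A$ is square, then $\operatorname{dp}(A)\le\operatorname{td}\big((A^TA)^{-1}\big)$. This is at most $q\lceil\log_2(M+1)\rceil$ when the entries of $(A^TA)^{-1}$ vanish for $|i-j|>q$, where $q\ge1$.*

(c) *If $A$ is $q$-local, then $\operatorname{dp}(A)\le7q\lceil\log_2(M+1)\rceil$.*

The proof is in Appendix A.

**Example 1.** In the change-point model, $A$ is the lower triangular matrix of ones. Its inverse is bidiagonal, so $\operatorname{dp}(A)\le\lceil\log_2(M+1)\rceil$, although its coherence tends to 1. Part (b) also applies to deconvolution of an autoregressive filter and to discrete splines with free knots. ♢

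## 3 The optimal value of $(\mathcal R_\beta)$ under noise

### 3.1 Value functions

A *value function* on $V$ is a function

$$r(\beta,y)=\min_i\{q_i(y)+\beta k_i\},\qquad\beta>0,\ y\in V.$$

Here the family is finite, the $q_i$ are nonnegative quadratic forms, and the $k_i$ are integers with $\min_ik_i=0$. Such a function satisfies

$$r(\beta,y)=\beta\,r(1,y/\sqrt\beta).\tag{1}$$

Let $\Gamma(r,y)$ be the largest drop in slope of $r(\cdot,y)$.

**Definition 3.** The value functions of *depth at most* $h$ are generated by three rules.

1. $r=0$.
2. $V=V_1\oplus V_2$ and $r(\beta,y_1+y_2)=r_1(\beta,y_1)+r_2(\beta,y_2)$, where $r_1,r_2$ have depth at most $h$.
3. $\tilde r\le r\le\tilde r+\beta$, where $\tilde r$ is a value function on $V$ of depth at most $h-1$.

Let $n=\dim V$. Every value function vanishes when $n=0$, so induction on these rules gives $r\le\beta hn$. Since $r(\cdot,y)$ is nonnegative, nondecreasing and concave,

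$$\text{all slopes of } r(\cdot,y)\text{ lie in }[0,hn].\tag{2}$$

**Lemma 1.** *The function $r_A(\beta,y):=\min_u\|Au-y\|^2+\beta\|u\|_0$ is a value function of depth at most $\operatorname{dp}(A)$.*

*Proof.* We have $r_A=\min_S\{\operatorname{dist}(y,\operatorname{span}S)^2+\beta\,\sharp S\}$, where $S$ runs over sets of atoms. A splitting gives rule 2. The value function of the contraction by $a$, extended by the zero function on $\mathbb Ra$, is

$$\tilde r=\min_S\{\operatorname{dist}(y,\operatorname{span}(S\cup\{a\}))^2+\beta\,\sharp S\}.$$

It satisfies $\tilde r\le r_A\le\tilde r+\beta$, which is rule 3. □

### 3.2 Second differences

In this subsection $y\sim\mathcal N(s,I)$ on $V$ and $\theta=n+\|s\|^2$. By (1), changing β amounts to dilating the data. Derivatives in β can therefore be moved onto the Gaussian density.

**Lemma 2.** *Let $n\ge1$ and let $r,\tilde r$ be value functions with $\tilde r\le r\le\tilde r+\beta$. Then $f(\beta):=\mathbb E\,(r-\tilde r)(\beta,y)$ is smooth and $-f''(\beta)\le\theta/\beta$.*

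*Proof.* Put $\psi=(r-\tilde r)(1,\cdot)$, so that $0\le\psi\le1$. By (1),

$$f(\beta)=\int\psi(z)\,\beta p_\beta(z)\,dz,\qquad p_\beta(z)=(\beta/2\pi)^{n/2}e^{-\|\sqrt\beta z-s\|^2/2}.$$

As ψ is bounded, we may differentiate under the integral. Write $y=\sqrt\beta z$ and $S=\frac12(n-\langle y-s,y\rangle)$. At fixed $z$,

$$\beta\,\partial_\beta p_\beta=Sp_\beta,\qquad \beta\,\partial_\beta S=-\tfrac12\|y\|^2+\tfrac14\langle s,y\rangle .$$

Hence

$$-\beta f''(\beta)=\mathbb E\Big[\psi(y/\sqrt\beta)\Big(-S-S^2+\tfrac12\|y\|^2-\tfrac14\langle s,y\rangle\Big)\Big].$$

The factor multiplying ψ is at most the nonnegative quantity $\frac14+\frac12\|y-s/4\|^2$. Its mean is $\frac14+\frac n2+\frac9{32}\|s\|^2\le\theta$. □

Fix $0<\eta\le\frac12$. Let $m_\tau$ be the drop in slope of $r(\cdot,y)$ at τ, and set

$$X_\beta:=\frac{2r(\beta,y)-r((1-\eta)\beta,y)-r((1+\eta)\beta,y)}\beta=\sum_\tau m_\tau\big(\eta-|\tau/\beta-1|\big)_+\ \ge0 .$$

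Consider the grid $\mathbb G=\{e^{j\eta}\mid j\in\mathbb Z\}$. Each τ contributes to at most three grid points, because $\log\frac{1+\eta}{1-\eta}<3\eta$. For some grid point β we have $|\tau/\beta-1|\le e^{\eta/2}-1\le0.6\eta$. If $r$ has depth at most $h$, these facts and (2) give

$$\sum_{\beta\in\mathbb G}X_\beta\le3\eta hn,\qquad \max_{\beta\in\mathbb G}X_\beta\ge0.4\,\eta\,\Gamma(r,y).\tag{3}$$

The next lemma is the main estimate. Its second bound allows a union bound over the infinite grid.

**Lemma 3.** *Let $r$ have depth at most $h$, where $h\ge1$. Put $t=1/(4h)$ and $K_\beta=\log\mathbb Ee^{tX_\beta}$. Then*

$$K_\beta\le\eta^2\theta\quad\text{for all }\beta>0,\qquad\sum_{\beta\in\mathbb G}K_\beta\le\tfrac32\eta hn .$$

*Proof.* Keep $h$ and $t$ fixed and let $a_m=(1-2t)^{-m}-1$. We show by induction on Definition 3 that, for depth at most $m\le h$, both bounds hold with their right sides multiplied by $a_m$. This suffices, since $(1-2t)^h\ge\frac12$ gives $a_h\le1$.

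Rule 1 is trivial. Under rule 2 the two components of $y$ are independent, so $K_\beta$, θ and $n$ are all additive.

Consider rule 3, where we may assume $n\ge1$. Mark with a tilde the quantities attached to $\tilde r$, and put $Z=X_\beta-\tilde X_\beta$. From $0\le r-\tilde r\le\beta$ we get $Z\le2$. By Lemma 2,

$$\mathbb EZ=\frac1\beta\int\big(\eta\beta-|\tau-\beta|\big)_+\big(-f''(\tau)\big)\,d\tau\le\frac{\eta^2\theta}{1-\eta}\le2\eta^2\theta .$$

Also $\mathbb EZ\le\mathbb EX_\beta$. By (3), the numbers $z_\beta:=(\mathbb EZ)_+$ therefore satisfy

$$z_\beta\le2\eta^2\theta,\qquad\sum_{\beta\in\mathbb G}z_\beta\le3\eta hn.\tag{4}$$

Convexity of the exponential, together with $Z\le2$ and $X_\beta\ge0$, gives

$$e^{tX_\beta}-e^{t\tilde X_\beta}\le tZe^{tX_\beta}\le tZ+2t\,(e^{tX_\beta}-1).$$

Take expectations and use Bernoulli's inequality:

$$e^{K_\beta}\le1+\frac{e^{\tilde K_\beta}-1+tz_\beta}{1-2t}\le\big(e^{\tilde K_\beta}+tz_\beta\big)^{1/(1-2t)}.$$

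Since $\tilde K_\beta\ge0$, it follows that $K_\beta\le(\tilde K_\beta+tz_\beta)/(1-2t)$. Both bounds now follow from (4) and the identity $(a_{m-1}+2t)/(1-2t)=a_m$. □

**Proposition 2.** *Let $r$ have depth at most $h$, where $h,n\ge1$. For every $x\ge1$,*

$$\mathbb P\big(\Gamma(r,y)\ge20h\sqrt{\theta x}\,\big)\le hn\,e^{-x}.$$

*Proof.* If $x>\theta/4$, the threshold exceeds $hn$ and the event is empty by (2). Otherwise take $\eta=\sqrt{x/\theta}$. By (3), the event forces $tX_\beta\ge2x$ for some $\beta\in\mathbb G$.

Apply Markov's inequality to $e^{tX_\beta}-1\ge0$. By Lemma 3 we have $K_\beta\le x$, hence $e^{K_\beta}-1\le K_\beta e^x$. The probability is at most

$$\sum_{\beta\in\mathbb G}\frac{K_\beta\,e^x}{e^{2x}-1}\le\frac34\,hn\,\frac{e^x}{e^{2x}-1}\le hn\,e^{-x}.\qquad\square$$

By (1), the same holds for $y\sim\mathcal N(s,\sigma^2I)$ with $\theta=n+\|s\|^2/\sigma^2$.

## 4 Equivalence with small gaps

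### 4.1 Arbitrary matrices

**Theorem 2.** *Let H1 hold, let $\operatorname{dp}(A)\le h$ and let $0<\delta\le1/3$. Put*

$$\Gamma_\delta:=20\,h\sqrt{\Big(M+\frac{\|s\|^2}{\sigma^2}\Big)\log\frac{hM}\delta}.$$

*With probability at least $1-\delta$, we have $\Gamma<\Gamma_\delta$ and the following hold.*

(a) *For every $k\in\{0,\dots,M\}$ there is a level $k'$, with $k\le k'<k+\Gamma_\delta$, such that $\widehat R_\beta=\widehat C_{k'}$ for all β in a nonempty open interval.*

(b) *$\sharp J>1+M/\Gamma_\delta$.*

*Proof.* By Theorem 1, $\Gamma=\Gamma(r_A,d)$. Apply Lemma 1 and Proposition 2 with $x=\log(hM/\delta)$. Statements (a) and (b) follow from Theorem 1, since $0,M\in J$ almost surely. □

**Discussion on Theorem 2.** The agreement in (a) is an exact equality of optimal sets. The signal need not be sparse, and $N$ may be arbitrarily large.

If $\|s\|^2=O(M\sigma^2)$ and $h=o(\sqrt{M/\log M})$, then Γ/M tends to 0 in probability. Every sparsity ratio $k/M$ is then reached by $(\mathcal R_\beta)$ up to o(1). The theorem does not say that most levels are effective, and it gives no information when $h\ge\sqrt M$.

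### 4.2 Two extensions

A banded convolution matrix usually has a full inverse, and its depth can be large. Rule 3 of Definition 3 allows us to replace it by a nearby matrix of small depth.

**Corollary 1.** *Let H1 hold with $A$ square. Suppose that $\|A\|\le K$ and $|(A^{-1})_{ij}|\le Ke^{-|i-j|/K}$. There is $C=C(K)$ such that $\Gamma\le C\sqrt\theta\,\log^{5/2}M$ with probability at least $1-C/M$.*

By [4], the hypothesis holds for banded $A$, with $K$ depending only on the bandwidth and on bounds for $\|A\|$ and $\|A^{-1}\|$.

*Proof.* We may assume that $M$ is large. Truncate $A^{-1}$ to a matrix $B$ of bandwidth O(log M) with $\|AB-I\|\le M^{-2}$. Rescale $B$ so that $T:=AB$ has least singular value 1. Then $\|T\|=1+O(M^{-2})$. The matrix $A':=B^{-1}$ has depth O(log² M) by Proposition 1(b).

Put $r(\beta,y)=r_A(\beta,Ty)$. Since $A=TA'$ and $r_{A'}\le\beta M$,

$$r_{A'}\le r\le\|T\|^2r_{A'}\le r_{A'}+\beta .$$

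So $r$ has depth O(log² M), and $\Gamma=\Gamma(r,T^{-1}d)$.

The Kullback–Leibler divergence of the law of $T^{-1}d$ from $\mathcal N(T^{-1}s,\sigma^2I)$ is $O(M^{-3})$. By Pinsker's inequality, their total variation distance is $O(M^{-3/2})$. As $\|T^{-1}s\|\le\|s\|$, Proposition 2 with $x=3\log M$ concludes the proof. □

**Corollary 2.** *Let $d$ be as in H1, let $D$ have $M$ columns and let $\operatorname{td}(DD^T)\le h$, where $h\ge1$. With probability at least $1-\delta$, for $0<\delta\le1/3$, the following holds for all β > 0. Any two global minimizers $u,u'$ of $\|u-d\|^2+\beta\|Du\|_0$ satisfy $\big|\|Du\|_0-\|Du'\|_0\big|<\Gamma_\delta$.*

*Proof.* For a set $S$ of rows of $D$, let $\Pi_S$ be the projector onto their span. The optimal value is $\min_S\{\|\Pi_Sd\|^2+\beta\,\sharp S^c\}$, which is a value function. Deleting a row of $D$ gives rule 3, and a disconnected graph gives rule 2. So its depth is at most $h$. For a minimizer $u$, the number $\|Du\|_0$ lies between the two one-sided slopes at β. Apply Proposition 2. □

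### 4.3 Logarithmic gaps for local dictionaries

For atoms of fixed length and β bounded away from zero, a regeneration argument gives a better bound.

**Theorem 3.** *Let H1 hold, let $A$ be $q$-local, and let $\|s\|_\infty\le K\sigma$ and $\varepsilon>0$. There is $C=C(q,K,\varepsilon)$ such that, with probability at least $1-1/M$,*

$$J_{i+1}-J_i\le C\log M\qquad\text{whenever }\beta_{J_i}\ge\varepsilon\sigma^2 .$$

*Proof.* Take σ = 1. Cut the rows into consecutive windows of $17q^2$ rows, and call a window $I$ *quiet* if $\|d_I\|^2\le\varepsilon$. Windows are quiet independently, each with probability at least some $\pi(q,K,\varepsilon)>0$. With probability at least 1−1/M, any $\lceil2\pi^{-1}\log M\rceil$ consecutive windows include a quiet one.

Let $u\in\widehat R_\beta$ with $\beta\ge\varepsilon$, and let $I$ be quiet. Drop the atoms of $u$ whose extent lies in $I$. By $q$-locality, at most $6q$ further atoms cancel the residual on the first $q$ and last $q$ rows of $I$ without affecting any other row. The squared error grows by at most $\varepsilon\le\beta$. Hence $u$ uses at most $6q+1$ atoms with extent in $I$.

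Now let $u,u'\in\widehat R_\beta$. The extents of their atoms cover at most $2q(6q+1)+2q<17q^2$ rows of a quiet window. Choose an uncovered row in each quiet window. These rows cut $\{1,\dots,M\}$ into pieces of length at most $C\log M$, and each atom of $u$ or $u'$ lies within one piece.

We may exchange $u$ and $u'$ on any piece, so their costs on each piece $j$ agree:

$$q_j(d)+\beta k_j=q'_j(d)+\beta k'_j .$$

Here $k_j,k_j'$ count the atoms used on the piece, and $q_j,q_j'$ are the squared distances from the data on the piece to their spans.

The atoms of a minimizer are linearly independent, so $k_j\ne k'_j$ implies $q_j\ne q'_j$ as forms. If this happened on two pieces, eliminating β would equate two nonzero quadratic forms in disjoint sets of variables. There are finitely many such equations, and almost surely $d$ solves none of them. So the counts differ on at most one piece, and by at most its length. Apply this at $\beta=\beta_{J_i}$. □

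## 5 On the sharpness of the bound

**Theorem 4.** *There are an absolute constant $c>0$ and a sequence $\varepsilon_M\to0$ such that the following hold for all large $M$, with $d$ as in H1.*

(a) *Let $h\ge200\log M$, $\rho\ge2\log^3M$ and $h^2\rho\le M\log^2M$. There are an invertible $A$ with $\operatorname{dp}(A)\le h$ and a signal with $\|s\|^2\le\rho M\sigma^2$ such that, with probability at least $1-\varepsilon_M$,*

$$\Gamma\ge\frac{c\,h\sqrt{\rho M}}{\log^{3/2}M}.$$

(b) *Let $M=w(w+1)$ for an integer $w$. There are an invertible $A$ with $\operatorname{dp}(A)\le2\sqrt M\log M$ and a signal with $\|s\|^2=\sigma^2M\log^3M$ such that $J=\{0,M\}$ with probability at least $1-\varepsilon_M$.*

The proof is in Appendix B.

**Discussion on Theorem 4.** On the class in (a), Theorem 2 gives $O(h\sqrt{\rho M\log M})$. The exponents of the depth, the signal-to-noise ratio and the dimension are therefore all optimal. In particular, the conclusion of Theorem 3 does not follow from small depth alone.

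The example has two ingredients. Rings of atoms enter a minimizer either entirely or not at all. A few control rows then hold the number of active rings near a target, until it is released in a single jump.

## 6 Conclusions and future directions

For data in white Gaussian noise, the gaps in the partial equivalence of [12] are at most of order $h\sqrt{\theta\log M}$. In the range of Theorem 4(a), this is the worst-case order up to logarithms. Several questions remain.

- The upper and lower bounds differ by a factor log² M. The lower bound does not cover bounded depth or bounded signal-to-noise ratio.
- Sharpness is proved for a class of matrices. For the change-point matrix the true gaps may be much smaller.
- We do not know whether the count in Theorem 2(b) is optimal.
- The proof uses the independence of orthogonal components of the noise. Other noise distributions require a different argument.

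## A Proof of Proposition 1, Section 2

(a) Each contraction lowers the dimension by one.

(b) By the Schur complement formula, contracting atom $j$ deletes row and column $j$ of the inverse Gram matrix. If that matrix is block diagonal, so is the Gram matrix, and the dictionary splits. Induction gives the first claim.

For the second, form consecutive groups of $q$ indices. Only neighbouring groups are joined. Delete the middle group and repeat on both sides.

(c) By (a) we may assume $M\ge3q$. Let $I_1,\dots,I_n$, with $n=\lfloor M/(3q)\rfloor$, be consecutive windows of $3q$ rows starting at row 1. Let $E_j$ be the middle $q$ rows of $I_j$, and let $W_j$ be the span of the atoms supported in $I_j$.

Then $\dim W_j\le3q$, and $W_j$ contains $e_i$ for $i\in E_j$. No atom meets both sides of $E_j$. Hence $W_j=W_j^-\oplus\mathbb R^{E_j}\oplus W_j^+$, with $W_j^-$ supported to the left of $E_j$ and $W_j^+$ to its right.

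Put $E_0=\{0\}$, $E_{n+1}=\{M+1\}$ and $W_0=W_{n+1}=\{0\}$. Let $V_{ij}$ be the space of vectors supported strictly between $E_i$ and $E_j$ and orthogonal to $W_i$ and $W_j$. For $i<k<j$, the decomposition of $W_k$ gives

$$V_{ij}=V_{ik}\oplus W_k\oplus V_{kj}.$$

Every atom is orthogonal to $V_{ik}$ or to $V_{kj}$. So the dictionary projected onto $V_{ij}$ splits into its projections onto these two spaces once at most $3q$ atoms spanning $W_k$ are contracted.

Start from $V_{0,n+1}=\mathbb R^M$ and bisect. After at most $\lceil\log_2(n+1)\rceil$ rounds we reach the spaces $V_{i,i+1}$, of dimension at most $4q$. Thus $\operatorname{dp}(A)\le3q\lceil\log_2(n+1)\rceil+4q$. □

## B Proof of Theorem 4, Section 5

Take σ = 1 and put $\kappa=\log M$, $\gamma=3\sqrt\kappa$. Throughout, $M$ is large and all estimates are uniform in the parameters.

### B.1 The construction

Take integers $w\ge100$, $p\ge3$, $Q\ge1$ and $0\le b\le w/100$, and a number $\lambda\ge\kappa^{3/2}$. Put

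$$\ell=p(w+1),\qquad\mu=\lambda\sqrt{w+1},\qquad\nu=\mu\sqrt p=\lambda\sqrt\ell .$$

We require $Q\ell+b\le M$ and $p\le\mu^2/\kappa^2$. The latter means $\nu\le\mu^2/\kappa$.

Take $Q$ disjoint cycles of length $p$, called *rings*. The unknown is $u=(x,v)$, with one entry $x_t$ for each vertex $t$ and one entry $v_i$ for each other row. Put $T(x)=\sum_tx_t$. The matrix and the signal are as follows.

| Rows | Entry of $Au$ | Entry of $s$ |
|---|---|---|
| one for each vertex $t$ | $x_t$ | $\mu$ |
| $w$ for each edge $e=\{t,t'\}$ | $\Lambda(x_t+x_{t'})+v_i$ | $0$ |
| $b$ control rows | $\alpha T(x)+v_i$ | $\alpha T_*$ |
| the remaining rows | $v_i$ | $0$ |

The numbers $\alpha\ge0$ and $T_*$ are chosen later. After that, $\Lambda\ge1$ is taken large enough, independently of the noise. We write $i\in e$ for the rows attached to the edge $e$.

The matrix is unit triangular, and $(A^TA)^{-1}$ is the Gram matrix of the rows of $A^{-1}$. Group each vertex with the $w$ rows of the next edge. Rows of $A^{-1}$ in distinct non-adjacent groups have disjoint supports. Delete the control indices, then one group in each ring, then bisect. Proposition 1(b) gives

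$$\operatorname{dp}(A)\le b+(w+1)(1+\lceil\log_2p\rceil)\le2w\kappa.\tag{5}$$

Let $\beta_*=\lambda^2+1$ and $\mathcal I=\{\beta\mid\ell|\beta-\beta_*|\le\mu^2/100\}$. On $\mathcal I$ we have $0.99\lambda^2\le\beta\le1.01\lambda^2$ and $b\beta\le\mu^2/50$.

For an edge $e=\{t,t'\}$ put

$$\xi_e(\beta)=(w+1)\beta-\sum_{i\in e}g_i^2-\tfrac12(d_t^2+d_{t'}^2).$$

For a ring $B$, let $Y_B$ be the sum of $d_i^2$ over its ℓ rows. The sum of $\xi_e(\beta)$ over the edges of $B$ is $\ell\beta-Y_B$.

Let $\mathcal E$ be the event on which the following hold:

- $|g_i|\le\gamma$ for every row;
- $|\sum_{i\in e}g_i|\le\gamma\sqrt w$ for every edge, and $|\sum_{t\in B}g_t|\le\gamma\sqrt p$ for every ring;
- $|\sum_e\xi_e(\beta_*)|<\mu^2/100$ along every arc of every ring, whole rings included.

Then $\mathbb P(\mathcal E)\to1$. The first two conditions follow from Gaussian tails. The sum along an arc is a centred Gaussian variable of standard deviation at most 2ν, minus $\sum a_i(g_i^2-1)$ with at most ℓ coefficients $a_i\in[0,1]$. By Bernstein's inequality, it is $O(\nu\gamma)=o(\mu^2)$ with probability $1-O(M^{-4})$. There are at most $M^2$ arcs.

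### B.2 The structure of the minimizers

Let $\mathcal E$ hold and let $\beta\in\mathcal I$. Minimizing $\mathcal F_\beta$ over $v$ leaves, up to a constant, the function $G(x)+\Phi(T(x))$. Here $G=\sum_eG_e$ and

$$G_e=\tfrac12\big[\varphi_t(x_t)+\varphi_{t'}(x_{t'})\big]+\psi_e\big(\Lambda(x_t+x_{t'})\big),$$

$$\varphi_t(z)=z^2-2d_tz+\beta\mathbf 1_{z\ne0},\qquad\psi_e(z)=\sum_{i\in e}\big[\min\{\beta,(z-g_i)^2\}-g_i^2\big],$$

$$\Phi(T)=\sum_{i\ \mathrm{control}}\min\{\beta,(\alpha(T-T_*)-g_i)^2\}.$$

The function Φ takes values in $[0,b\beta]$ and is Lipschitz with constant $2\alpha b\sqrt\beta$. Let $G_B$ be the sum of $G_e$ over a ring $B$. It equals 0 if $x=0$ on $B$, and $\ell\beta-Y_B$ if $x=d$ on $B$.

**Lemma 4.** *On $\mathcal E$, let $\beta\in\mathcal I$ and $u=(x,v)\in\widehat R_\beta$. Let Ω be the set of rings on which $x$ is not identically zero. Then $G_B(x)\ge\ell\beta-Y_B$ for $B\in\Omega$, and*

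$$\sum_{B\in\Omega}\sum_{t\in B}(x_t-d_t)^2\le\mu^2/25,\qquad\ell\,\sharp\Omega\le\|u\|_0\le\ell\,\sharp\Omega+b .$$

*Proof.* Call an edge *loaded* if $\Lambda|x_t+x_{t'}|\ge2\lambda$.

On a loaded edge, every square in $\psi_e$ exceeds β. Hence

$$G_e=\xi_e(\beta)+\tfrac12\sum_{a\in\{t,t'\}}\big[(x_a-d_a)^2-\beta\mathbf 1_{x_a=0}\big].$$

Since $d_a^2\ge2\beta$, this gives

$$G_e\ge\xi_e(\beta)+\tfrac14\big[(x_t-d_t)^2+(x_{t'}-d_{t'})^2\big].\tag{6}$$

Next, $\psi_e\ge-\gamma^2$ everywhere. Indeed, if no square exceeds β, then $\psi_e(z)=wz^2-2z\sum_{i\in e}g_i\ge-\gamma^2$. Otherwise $|z|\ge\sqrt\beta-\gamma$, and every term of $\psi_e$ is nonnegative.

On an unloaded edge, $G_e=0$ if $x_t=x_{t'}=0$. In the other case, use $g_tx_t\le x_t^2/4+\gamma^2$, and note that $\mu|x_t+x_{t'}|\le\gamma^2$ for large Λ. This gives

$$G_e\ge\tfrac14(x_t^2+x_{t'}^2)+\tfrac\beta2-4\gamma^2\ge\tfrac14(x_t^2+x_{t'}^2)+\tfrac\beta4.\tag{7}$$

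Suppose that a ring has edges of both kinds. Each maximal loaded arc has two end vertices. By (6) and (7), each of them contributes at least $\frac14[(x_t-d_t)^2+x_t^2]\ge d_t^2/8\ge\mu^2/9$. The sum of $\xi_e(\beta)$ along the arc is at least $-\mu^2/50$. Hence $G_B>\mu^2/5>b\beta$, and setting $x=0$ on $B$ lowers the objective. This is impossible.

Suppose that a ring of Ω has no loaded edge. Then $G_B\ge\beta/4$ by (7), while $|\sum_{t\in B}x_t|\le p\lambda/\Lambda$. For large Λ, setting $x=0$ on $B$ changes Φ by less than β/4. This is also impossible.

So all edges of the rings of Ω are loaded, and (6) gives

$$G_B\ge\ell\beta-Y_B+\tfrac12\sum_{t\in B}(x_t-d_t)^2 .$$

Compare with the point equal to $d$ on Ω and to 0 elsewhere. This yields $\sum(x_t-d_t)^2\le2b\beta\le\mu^2/25$. In particular $x_t\ne0$ on Ω, so all ℓ variables of each ring of Ω are nonzero. All other variables vanish, except possibly the control ones, because $g_i^2<\beta$. □

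### B.3 Proof of part (b)

Take $Q=1$, $b=0$, $p=w$ and $\lambda^2=\kappa^3$. Then $\ell=M$ and $\|s\|^2=M\kappa^3$, and (5) bounds the depth.

On $\mathcal E$, the number $Y_B/\ell$ is interior to $\mathcal I$. By Lemma 4, every minimizer for $\beta\in\mathcal I$ has 0 or $M$ nonzero entries. It has $M$ at the left end of $\mathcal I$, where $\ell\beta<Y_B$, and 0 at the right end. The number of nonzero entries of minimizers is nonincreasing in β. Hence $J=\{0,M\}$. □

### B.4 Proof of part (a)

**Parameters.** Take

$$w=\Big\lfloor\frac h{2\kappa}\Big\rfloor,\quad\lambda^2=\frac\rho2,\quad b=\Big\lfloor\frac w{100}\Big\rfloor,\quad p=\Big\lfloor\frac{\mu^2}{\kappa^2}\Big\rfloor,\quad Q=\Big\lfloor\frac{M-b}\ell\Big\rfloor .$$

The hypotheses give $(w+1)^2\lambda^2\le M$, so $\ell\le M/\kappa^2$. Consequently $Q\ge\kappa$ and $Q\ell\ge M/2$. Also $\nu\ge\mu^2/(2\kappa)$, and $\operatorname{dp}(A)\le h$ by (5).

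Put $Z_B=Y_B-\ell\beta_*$, $\Omega_0=\{B\mid Z_B>0\}$ and $n_0=\sharp\Omega_0$. Let $x^0$ equal $d$ on $\Omega_0$ and 0 elsewhere. Choose the deterministic numbers

$$R=\kappa^{1/4}\sqrt Q,\qquad\alpha=\frac\lambda{Rp\mu},\qquad T_*=\mathbb E\,T(x^0).$$

The variable $T(x^0)$ is a sum of $Q$ independent terms, each with second moment at most $2p^2\mu^2$. So $|T_*|\le2Qp\mu$, and

$$\|s\|^2\le Q\ell\lambda^2+4bQ\lambda^2\le\rho M .$$

By Chebyshev's inequality, with probability tending to 1,

$$|T(x^0)-T_*|\le Rp\mu/10.\tag{8}$$

**The spread of the $Z_B$.** These variables are independent, each distributed as $2\nu\zeta+\zeta^2+(\chi-\ell)$. Here $\zeta\sim\mathcal N(0,1)$ and $\chi\sim\chi^2_{\ell-1}$ are independent.

The map $\zeta\mapsto2\nu\zeta+\zeta^2$ has derivative at least ν on $\zeta\ge-\nu/2$. So an interval of length $y$ has probability at most $y/\nu+1/M$.

With probability at least 1/2 we have $|\chi-\ell|\le2\sqrt\ell\le\nu$. On $[-1,1]$ the same map has derivative at most 4ν and covers $[-\nu,2\nu]$, and the density of ζ exceeds 0.24. So $\mathbb P(0<Z_B<y)\ge y/(40\nu)$ for $y\le\nu$.

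The Dvoretzky–Kiefer–Wolfowitz inequality [10] says that the empirical distribution function of $Q$ samples deviates from the true one by more than $a$, somewhere, with probability at most $2e^{-2Qa^2}$. Take $a=R/(4Q)$. With probability tending to 1,

$$\text{every interval of length } y\text{ contains at most } Qy/\nu+R\text{ of the } Z_B.\tag{9}$$

Put $y_1=\frac\nu{100}\sqrt{\kappa/Q}$ and $\Delta=\sharp\{B\mid0<Z_B<y_1\}$. Since $R=o(\sqrt{\kappa Q})$, the same event gives

$$\sqrt{\kappa Q}/5000\le\Delta\le\sqrt{\kappa Q}/50.\tag{10}$$

From now on assume $\mathcal E$ and (8)–(10).

**A dichotomy.** Put $y_2=\mu^2/R$. Let $\beta=\beta_*+z/\ell$ with $0\le z\le y_1+y_2$, so that $\beta\in\mathcal I$. Take a minimizer, with $x$ and Ω as in Lemma 4.

Setting $x=0$ on one ring of Ω, or $x=d$ on one ring outside Ω, changes $T$ by at most $2p\mu$. It therefore changes Φ by at most $y_2$. Optimality gives

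$$Z_B\ge z-y_2\ \ \text{for }B\in\Omega,\qquad Z_B\le z+y_2\ \ \text{for }B\notin\Omega.\tag{11}$$

*Case 1: $|T(x)-T_*|\le2Rp\mu$.* By (11), the sets Ω and $\Omega_0$ differ only in rings with $-y_2\le Z_B\le y_1+2y_2$. By (9) there are $O(\kappa\sqrt Q)$ such rings. Using $\mathcal E$, Lemma 4 and the Cauchy–Schwarz inequality,

$$\big|T(x)-T(x^0)-(\sharp\Omega-n_0)p\mu\big|\le O(\kappa\sqrt Q)\,\gamma\sqrt p+\tfrac\mu5\sqrt{pQ}=o(Rp\mu).$$

The last step uses $\nu\ge\mu^2/(2\kappa)\ge\kappa^2$. Together with (8), this gives $\sharp\Omega\ge n_0-3R$.

*Case 2: $|T(x)-T_*|>2Rp\mu$.* Now $\Phi(T(x))$ has its largest value $b\beta$. So $x$ minimizes $G$, and $Z_B\ge z$ for all $B\in\Omega$.

We claim that $z>y_1$. Otherwise, Lemma 4 gives

$$G(x^0)=\sum_{B\in\Omega_0}(z-Z_B)\le\sum_B\min\{0,z-Z_B\}+\Delta y_1\le G(x)+\Delta y_1 .$$

By (10), $\Delta y_1\le\kappa\nu/5000\le\mu^2/5000$. This is at most $b\beta/10$, since $b\beta\ge\mu^2/200$. By (8), $\Phi(T(x^0))\le b(\lambda/10+\gamma)^2\le b\beta/10$. So $x^0$ would be strictly better than $x$, which proves the claim. Hence $\sharp\Omega\le n_0-\Delta$.

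**Conclusion.** For every $z\in[0,y_1+y_2]$, each minimizer satisfies

$$\|u\|_0\ge\ell(n_0-3R)\qquad\text{or}\qquad\|u\|_0\le\ell(n_0-\Delta)+b .$$

At $z=0$ the first alternative holds, since Case 2 is excluded. At $z=y_1+y_2$ the second holds, by (11). By monotonicity in β, one of the two holds for every β > 0. As $0,M\in J$,

$$\Gamma\ge\ell(\Delta-3R)-b\ge\ell\Delta/2\ge10^{-4}\sqrt{\kappa\ell\cdot Q\ell}.$$

It remains to insert $Q\ell\ge M/2$, $\ell\ge\lambda^2w^2/(2\kappa^2)$ and $w\ge h/(4\kappa)$. □
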